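\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\renewcommand{\H}{\mathcal{H}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries The complete Moreau identity from exchanging two maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complete Moreau identity of Calcan, De~Marchi and Lindstrom links a dual
resolvent to a primal generalized resolvent for an arbitrary set-valued
operator. We observe that the two resolvents are the fixed point sets of the
same two maps, composed in opposite orders. The identity then reads
$\Fix PQ=P(\Fix QP)$, which holds on arbitrary sets and takes one sentence to
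prove. That sentence also supplies the primal variable needed in applications.
We recover from it, in both directions, the primal forms of forward--backward,
Douglas--Rachford and backward--backward splitting.
\end{abstract}

\section{Introduction}

Many splitting methods address the linearly constrained problem
\begin{equation}\label{primal}
\minimize_{(x,z)\in\H_x\times\H_z}\quad f(x)+g(z)
\quad\text{subject to}\quad Ax+Bz+d=0,
\end{equation}
in which $A:\H_x\to\H$ and $B:\H_z\to\H$ are bounded linear maps between real
Hilbert spaces and $d\in\H$. Such a method often has a second description as a
resolvent iteration on the multiplier. For convex problems, Rockafellar
\cite{Rock} identified the method of multipliers with the dual proximal point
method. Gabay \cite{Gabay} likewise paired the alternating direction method of
multipliers (ADMM) with the Douglas--Rachford method (DR), and Tseng
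\cite{Tseng} paired the alternating minimization algorithm (AMA) with
forward--backward splitting (FBS).

Calcan, De~Marchi and Lindstrom \cite{CDL} showed that the pairings of Gabay
and Tseng survive when $\partial f$ and $\partial g$ are replaced by arbitrary
set-valued operators. Their main theorem is the \emph{complete Moreau identity}
\cite[Theorem~3.1]{CDL}, which also appears in their earlier work with Collard
\cite[Theorem~4]{CCDL} and has since been used to design multiblock methods
\cite{CLL}. They prove two opposite inclusions, by chains of six and eight
steps.

Monotone versions of the identity are older. Bredies, Chenchene, Lorenz and
Naldi \cite[equation~(2.14)]{BCLN} verify one inclusion and deduce equality
from monotonicity. The closest work, and the shortest earlier argument we know,
is that of Brice\~no-Arias and Rold\'an \cite[Theorem~3.1(i)]{BR}, who rewrite
a system of two relations with an auxiliary variable. Their statement assumes
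maximal monotonicity, but their computation does not depend on it and can be
adapted to the general case.

\paragraph{Contributions}
We prove the complete Moreau identity, with all its accompanying assertions, by
recognizing it as a fact about sets. A multiplier method is built from two maps.
The map $Q$ sends a multiplier to the stationary points of the Lagrangian, and
the map $P$ sends a primal point to the updated multiplier.
Table~\ref{tab} shows that the two resolvents differ only in the order of these
maps, and $P$ carries the fixed points of $QP$ onto those of $PQ$ whatever the
maps are.

\begin{table}[htb]
\centering
\begin{tabular}{ccc}
\textbf{Primal} && \textbf{Dual}\\
\midrule
generalized resolvent && resolvent of the dual operator\\
$\Fix QP$ & $\xrightarrow{\qquad P\qquad}$ & $\Fix PQ$
\end{tabular}
\caption{The complete Moreau identity as an exchange of two maps.}
\label{tab}
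\end{table}

This exchange principle is folklore. Its version for least fixed points is the
\emph{rolling rule} of program calculation \cite{MPC}, and it is familiar for
compositions of two resolvents \cite{BCR}. It is also classical that a minimizer
of a convex augmented Lagrangian minimizes the ordinary Lagrangian at the
updated multiplier \cite{Rock}. Fixed points of other auxiliary maps have been
used to compute composite resolvents numerically \cite{AL,MSX}. Our contribution
is the observation that the exchange principle is the whole content of the
identity. Remark~\ref{rem:compare} compares the resulting proof with the earlier
ones.

\paragraph{Outline}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:gabay} proves the
identity and then derives the three algorithmic dualities of \cite{CDL}. None of
our proofs relies on a cited result.

\section{Background and Preliminaries}\label{sec:background}

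Let $\H$ and $\H_1$ be real Hilbert spaces. Set-valued maps may take empty
values, and $x\in T^{-1}(y)$ means $y\in T(x)$. The image of a set is the union
of the images of its points, and $ST$ denotes the composition
$x\mapsto S(T(x))$. We write
\[
\Fix T:=\{x: x\in T(x)\}.
\]

\begin{definition}[Dual operator and resolvents, following \cite{CDL}]
Let $H:\H_1\rightrightarrows\H_1$, let $M:\H_1\to\H$ be linear with adjoint
$M^*:\H\to\H_1$, and let $d\in\H$. The \emph{Gabay dual operator} of the triple
$(H,M,d)$ is
\[
D_H(\lambda):=-M\big(H^{-1}(-M^*\lambda)\big)-d.
\]
The \emph{resolvent} of $D:\H\rightrightarrows\H$ and the \emph{generalized
resolvent} of $H$ are
\[
J_D:=(I+D)^{-1}\qquad\text{and}\qquad J_H^M:=(M^*M+H)^{-1}.
\]
\end{definition}

\section{Gabay duality}\label{sec:gabay}

We begin with the main theorem of \cite{CDL}.

\begin{theorem}[Complete Moreau identity]\label{thm:CMI}
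For every triple $(H,M,d)$ as above, every $\gamma>0$ and every $u\in\H$,
\begin{equation}\tag{CMI}\label{CMI}
J_{\gamma D_H}(u)
=u+\gamma d+\gamma M J^M_{\gamma^{-1}H}\big(-M^*(\gamma^{-1}u+d)\big)
\end{equation}
as possibly empty sets. In particular, if $J^M_{\gamma^{-1}H}$ has full domain,
so does $J_{\gamma D_H}$. Moreover, each $\lambda\in J_{\gamma D_H}(u)$ admits a
point $q\in\H_1$ satisfying both
\begin{enumerate}[label=(\roman*)]
\item\label{i} $q\in H^{-1}(-M^*\lambda)$ and $\lambda=u+\gamma(Mq+d)$;
\item\label{ii} $q\in J^M_{\gamma^{-1}H}\big(-M^*(\gamma^{-1}u+d)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $P(q):=u+\gamma(Mq+d)$ and $Q(\lambda):=H^{-1}(-M^*\lambda)$. By the
definitions,
\begin{align}
\Fix PQ&=\{\lambda:\lambda\in u-\gamma D_H(\lambda)\}
        =J_{\gamma D_H}(u),\label{PQ}\\
\Fix QP&=\{q:-M^*(u+\gamma d)-\gamma M^*Mq\in H(q)\}
        =J^M_{\gamma^{-1}H}\big(-M^*(\gamma^{-1}u+d)\big).\label{QP}
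\end{align}
Now $\lambda\in\Fix PQ$ means that $\lambda=P(q)$ for some $q\in Q(\lambda)$,
that is, for some $q\in Q(P(q))$. Thus $\Fix PQ=P(\Fix QP)$, which is
\eqref{CMI}, and the two descriptions of $q$ are \ref{i} and \ref{ii}.
\end{proof}

The proof also shows that \emph{every} $q$ in \ref{ii} satisfies \ref{i} with
$\lambda=P(q)$. The choice $M=-I$, $d=0$ gives
$J_{\gamma H^{-1}}(u)=u-\gamma J_{\gamma^{-1}H}(\gamma^{-1}u)$. This is Moreau's
decomposition \cite{Moreau} when $H$ is the subdifferential of a proper lower
semicontinuous convex function.

\begin{remark}[Comparison with earlier proofs]\label{rem:compare}
The proofs in \cite{CCDL,CDL} transform membership in one resolvent into
membership in the other, once in each direction. The argument of \cite{BR}
treats both directions together, by carrying an existentially quantified system
through successive rewritings. To reach Theorem~\ref{thm:CMI} from it, one reruns
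that chain for set-valued resolvents with the data $(H^{-1},-M^*,\gamma I)$,
translates by $\gamma d$, rescales the inner inverse, and extracts $q$ from the
intermediate systems.

The substitution $\lambda=P(q)$ occurs in all of these arguments, and the saving
in length over \cite{BR} is smaller than that over \cite{CDL}. The simplification
is that the substitution is separated from the algebra. Lines \eqref{PQ} and
\eqref{QP} each restate one definition in one variable, with $d$ and $\gamma$
already in place. The passage between primal and dual then involves no
computation at all.
\end{remark}

\begin{remark}[Linearity is inessential]
Linearity served only to expand $M^*P(q)$ and rescale in \eqref{QP}. For example,
let $X$ be any set, let $Q:\H\rightrightarrows X$ and $c:X\to\H$ be arbitrary,
and let $K:\H\to\H$ be any bijection. Put $D:=-c\circ Q$ and
$P(q):=K^{-1}(K(u)+\gamma c(q))$. Then $\lambda\in PQ(\lambda)$ reads
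$K(\lambda)\in K(u)-\gamma D(\lambda)$, so the same sentence proves
\[
(K+\gamma D)^{-1}(K(u))=P(\Fix QP).
\]
This covers nonlinear constraint maps $c$ and nonlinear multiplier updates of
the kind studied for convex programs in \cite{Eck}.
\end{remark}

We now turn to the algorithms. Fix $\rho>0$, arbitrary operators
$F:\H_x\rightrightarrows\H_x$ and $G:\H_z\rightrightarrows\H_z$, and a
decomposition $d=d_F+d_G$. Let $D_F$ and $D_G$ be the dual operators of
$(F,A,d_F)$ and $(G,B,d_G)$. As in \cite{CDL}, we substitute \eqref{CMI} into each
dual step. Since it is an equality of sets, the converses come at the same time.
The three primal methods differ only in their choice of $x^{k+1}$, and each
continues with
\begin{equation}\label{tail}
\begin{aligned}
z^{k+1}&\in J^B_{\rho^{-1}G}\big(-B^*(\rho^{-1}\lambda^k+Ax^{k+1}+d)\big),\\
\lambda^{k+1}&=\lambda^k+\rho(Ax^{k+1}+Bz^{k+1}+d).
\end{aligned}
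\end{equation}
By \eqref{CMI},
\begin{equation}\label{dualtail}
\eqref{tail}\text{ holds for some }z^{k+1}
\quad\iff\quad
\lambda^{k+1}\in J_{\rho D_G}\big(\lambda^k+\rho(Ax^{k+1}+d_F)\big).
\end{equation}
When $F=\partial f$ and $G=\partial g$, the primal updates are the stationarity
conditions of the usual subproblems for \eqref{primal}. This is the meaning given
to `argmin' in \cite{CDL}.

\subsection{Gabay duality for AMA}

The first consequence contains \cite[Theorem~3.3]{CDL}.

\begin{theorem}[Equivalence of FBS and AMA]
The FBS step $\lambda^{k+1}\in J_{\rho D_G}(\lambda^k-\rho D_F(\lambda^k))$ holds
if and only if \eqref{tail} holds for some $x^{k+1}\in F^{-1}(-A^*\lambda^k)$ and
some $z^{k+1}$.
\end{theorem}

\begin{proof}
We have
$\lambda^k-\rho D_F(\lambda^k)
=\{\lambda^k+\rho(Ax+d_F):x\in F^{-1}(-A^*\lambda^k)\}$.
Apply \eqref{dualtail}.
\end{proof}

\subsection{Gabay duality for ADMM}

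Starting from $y^0\in\H$, step $k\ge1$ of DR is
\begin{equation}\label{DR}
\lambda^k\in J_{\rho D_G}(y^{k-1}),\qquad
\mu^k\in J_{\rho D_F}(2\lambda^k-y^{k-1}),\qquad
y^k=y^{k-1}+\mu^k-\lambda^k.
\end{equation}
ADMM consists of
\begin{equation}\label{ADMMx}
x^{k+1}\in J^A_{\rho^{-1}F}\big(-A^*(\rho^{-1}\lambda^k+Bz^k+d)\big)
\end{equation}
followed by \eqref{tail}. The two are linked by the \emph{Gabay identities}
\begin{align}
\lambda^k&=y^{k-1}+\rho(Bz^k+d_G),\tag{G1}\label{G1}\\
2\lambda^k-y^{k-1}&=\lambda^k+\rho(Bz^k+d_G),\tag{G2}\label{G2}\\
\mu^k&=\lambda^k+\rho(Ax^{k+1}+Bz^k+d),\tag{G3}\label{G3}\\
y^k&=\lambda^k+\rho(Ax^{k+1}+d_F).\tag{G4}\label{G4}
\end{align}
The next result recovers \cite[Lemma~3.5 and Theorem~3.6]{CDL}. Its indices start
at $1$ because DR does not define $\lambda^0$ or $\mu^0$.

\begin{theorem}[Equivalence of DR and ADMM]
Every DR sequence admits points $z^k$ and $x^{k+1}$ such that \eqref{ADMMx},
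\eqref{tail} and \eqref{G1}--\eqref{G4} hold for all $k\ge1$. Conversely, if
\eqref{ADMMx} and \eqref{tail} hold for all $k\ge0$, then the points $\mu^k$ and
$y^k$ defined by \eqref{G3} and \eqref{G4} satisfy \eqref{DR} for all $k\ge1$.
\end{theorem}

\begin{proof}
By \eqref{CMI}, the first relation in \eqref{DR} holds exactly when \eqref{G1}
holds for some
\begin{equation}\label{DRz}
z^k\in J^B_{\rho^{-1}G}\big(-B^*(\rho^{-1}y^{k-1}+d_G)\big).
\end{equation}
Identity \eqref{G2} is a rearrangement of \eqref{G1}. Given \eqref{G2}, a second
use of \eqref{CMI} shows that the second relation in \eqref{DR} holds exactly
when \eqref{G3} holds for some $x^{k+1}$ in \eqref{ADMMx}. Given \eqref{G1} and
\eqref{G3}, the third relation is equivalent to \eqref{G4}. Finally, given
\eqref{G4} at index $k$, the pair \eqref{DRz}, \eqref{G1} at index $k+1$ is
precisely \eqref{tail}. These equivalences give both assertions.
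\end{proof}

\subsection{Gabay duality for backward--backward splitting}

The last pairing is between backward--backward splitting (BBS) and its primal
form (PBBS). The case $F=\partial f$, $G=\partial g$, $d_F=0$ contains
\cite[Theorem~4.3]{CDL}.

\begin{theorem}[Equivalence of BBS and PBBS]
The relations $\mu^{k+1}\in J_{\rho D_F}(\lambda^k)$ and
$\lambda^{k+1}\in J_{\rho D_G}(\mu^{k+1})$ hold if and only if some $x^{k+1}$ and
$z^{k+1}$ satisfy
\[
x^{k+1}\in J^A_{\rho^{-1}F}\big(-A^*(\rho^{-1}\lambda^k+d_F)\big),\qquad
\mu^{k+1}=\lambda^k+\rho(Ax^{k+1}+d_F)
\]
and \eqref{tail}. Any such points satisfy $x^{k+1}\in F^{-1}(-A^*\mu^{k+1})$ and
$z^{k+1}\in G^{-1}(-B^*\lambda^{k+1})$.
\end{theorem}

\begin{proof}
Apply \eqref{CMI} to the first relation and \eqref{dualtail} to the second. The
last two inclusions are the relation $q\in Q(P(q))$ of \eqref{QP}, once for each
resolvent.
\end{proof}

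\section{Conclusion}

The two resolvents in the complete Moreau identity describe one loop, formed by a
Lagrangian stationarity step and a multiplier update. Entering the loop at the
multiplier gives the dual resolvent, and entering it at the primal point gives
the generalized resolvent. This proves the identity at full strength and explains
why neither it nor the resulting algorithmic dualities need monotonicity,
injectivity or single-valuedness.

\end{document}
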